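# High-Precision Equilibria of Higher-Order Opinion Dynamics on Undirected Networks in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order Friedkin–Johnsen model, agents average the opinions found by random walks of up to $T$ steps. The estimation algorithm introduced with this model samples a sparsifier, and certifying accuracy $\delta$ with its error bound costs a polynomial in $T$, $1/\delta$, the number of agents and the inverse of the smallest resistance. In this paper, we reduce this overhead to a polylogarithm. For an undirected network with $m$ edges and positive resistance parameters, we give a randomized algorithm that computes every equilibrium opinion within $\delta$ in $\tilde O(m+b)$ arithmetic operations, where $b\le T$ is the number of nonzero model coefficients. The hidden factor is polylogarithmic in the four quantities above and in the ratio of the extreme degrees. The same bound holds when each agent has its own coefficients, with $b$ counting all of them, although the influence matrix is then in general dense and non-reversible. The proof rests on an entrywise Harnack inequality in time that is valid on every undirected graph.

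**Keywords:** Opinion dynamics · social network · random walk · Harnack inequality · preconditioning

## 1 Introduction

People form opinions by listening to their friends and to others whom they reach through chains of acquaintances. Predicting the outcome on a large network calls for algorithms whose cost is close to the size of the network.

A standard description of this process is the Friedkin–Johnsen (FJ) model (Friedkin and Johnsen 1990). Its equilibrium solves a sparse diagonally dominant system, which takes nearly linear time even on directed graphs (Cohen et al. 2016, 2017, 2018; Ahmadinejad et al. 2019). Local and sampling algorithms have also been developed (Wang et al. 2025; Sun et al. 2026).

Zhang et al. (2021) extended the model to distant neighbors by replacing the transition matrix $P$ with $P^*=\sum_{r=1}^T\beta_rP^r$. They sparsify $P^*$ by the method of Cheng et al. (2015) and run the dynamics on the sparsifier. Their main theorem bounds the distance from the equilibrium $z^*$ after $t$ iterations by

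$$
\|\tilde x^{(t)}-z^*\|_\infty\le\frac{4\epsilon\sqrt n\,(1-\alpha_{\min})[1-(1-\alpha_{\min})^t]+(1-\alpha_{\min})^t}{\alpha_{\min}}. \tag{1}
$$

Here $n$ is the number of agents, $\alpha_{\min}$ is the smallest resistance, and $\epsilon$ is the sparsification error. The lemma behind (1) carries a further factor $\sqrt{d_{\max}/d_{\min}}$. Even without that factor, certifying error $\delta$ takes $\epsilon$ of order $\alpha_{\min}\delta/\sqrt n$. The sampling then costs about $T^2mn/(\alpha_{\min}\delta)^2$.

Other known tools improve on this cost. Unrolling the walk into $T$ layers and calling a directed solver gives high precision in $\tilde O(mT)$ time. Chebyshev approximation applies $P^*$ with $\tilde O(\sqrt T)$ multiplications by $P$, and rational approximation simulates a continuous-time walk in nearly linear time (Orecchia et al. 2012; Sachdeva and Vishnoi 2014). Faster sparsifiers exist for single powers and for special coefficient families (Jindal and Kolev 2015; Jindal et al. 2017). An undirected Laplacian can also be sparsified in almost-linear time from matrix-vector products (Jambulapati et al. 2025).

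These sparsifiers offer routes to preconditioning when all agents use the same coefficients, because the system can then be symmetrized. They do not apply once agents look different distances into the network. For that case we know of no earlier high-precision bound for general resistances and $T$ that improves on unrolling.

In this paper, we show that walks of any length cost only a polylogarithmic factor, whether or not the agents share their coefficients. For undirected graphs and positive resistances, we construct with high probability an iteration whose exact iterates satisfy

$$
\|\tilde x^{(t)}-z^*\|_\infty\le\frac{6\sqrt n}{\alpha_{\min}}\,2^{-t}\qquad\text{for every }t\ge0. \tag{2}
$$

Unlike (1), this bound has no error floor, and its rate does not depend on $\alpha_{\min}$. The construction takes $\tilde O(m+b)$ time, and so does the evaluation of enough iterations to reach accuracy $\delta$ (Theorem 1). For the model of Zhang et al. this is $\tilde O(m+T)$, or $\tilde O(m)$ if a single order is used. For that model we also compute the opinions at any prescribed time, at a cost polylogarithmic in that time (Corollary 1).

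The main idea is that a long walk can be replaced, up to a negligible error, by a walk of random length followed by an optional continuation. A Harnack inequality shows that the coin deciding on the continuation is almost fair, whichever agent started the walk. Letting the coin forget that agent gives an FJ model on a sparse layered network. When the coin is averaged with suitable weights, this sparse model preconditions the dense one.

## 2 Preliminaries

This section fixes notation and states the one algorithmic result that we import.

### 2.1 Graphs and Related Matrices

Let $\mathcal G$ be an undirected graph with $n$ nodes, $m$ edges, positive edge weights and no isolated node. It need not be connected. Let $A$ be its adjacency matrix, $D=\operatorname{diag}(d_1,\dots,d_n)$ its degree matrix, and $P=D^{-1}A$. Put

$$\kappa=\Big(\sum_i d_i/d_{\min}\Big)^{1/2}\le\sqrt{nd_{\max}/d_{\min}}.$$

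The all-ones vector and matrix are $\mathbf 1$ and $J$. Inequalities and absolute values of vectors and matrices are entrywise.

### 2.2 Norms

For a matrix, $\|X\|_\infty$ is the largest absolute row sum, so $\|X^\top\|_\infty\le n\|X\|_\infty$. The matrix $P$ is self-adjoint for the inner product $\sum_i d_ix_iy_i$, with spectrum in $[-1,1]$. The associated norm lies between $\sqrt{d_{\min}}\|x\|_\infty$ and $\sqrt{\sum_i d_i}\,\|x\|_\infty$. Hence every complex-valued function $f$ satisfies

$$\|f(P)\|_\infty\le\kappa\sup_{[-1,1]}|f|. \tag{3}$$

The same holds for any matrix with these two properties of $P$.

### 2.3 Sparse Linear Systems

Running times count arithmetic operations at unit cost. The next lemma is the M-matrix solver of Ahmadinejad et al. (2019, Theorem 2), run with the Eulerian solver of Cohen et al. (2018).

**Lemma 1.** *Let $X\ge0$ be an $n'\times n'$ matrix with $X\mathbf 1\le\mathbf 1$ and a known bound $K\ge\|(I-X)^{-1}\|_\infty$. Given $y$ and $\zeta\in(0,1/2)$, one can compute $(I-X)^{-1}y$ and $(I-X)^{-\top}y$ within $\zeta\|y\|_\infty$ in the $\infty$-norm. The failure probability is at most $\zeta$, and the time is $(n'+\operatorname{nnz}X)\log^{O(1)}(n'K/\zeta)$.*

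The cited theorem bounds a Euclidean residual. Changing norms costs a factor polynomial in $n'K$ in the accuracy. Checking the residual and repeating gives the stated probability.

## 3 Higher-Order Opinion Dynamics Model

Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in(0,1]$. Write $\Lambda=\operatorname{diag}(\alpha_i)$ and $\alpha=\alpha_{\min}$.

**Definition 1.** Let $T\ge1$, and let $W_0,\dots,W_T$ be nonnegative $n\times n$ matrices with $\sum_rW_r\mathbf 1=\mathbf 1$. The higher-order model with these coefficients is

$$
x^{(0)}=s,\qquad x^{(t+1)}=\Lambda s+(I-\Lambda)P^*x^{(t)},\qquad P^*=\sum_{r=0}^TW_rP^r. \tag{4}
$$

Its *description size* is a number $b$ such that at most $b$ of the $W_r$ are nonzero, and the entries of any linear combination of them can be listed in $O(n+b)$ time.

The model of Zhang et al. has $W_r=\beta_rI$, and $b$ is the number of nonzero $\beta_r$. Diagonal $W_r$ give every agent its own coefficients. General $W_r$ also let an agent start its walks at other nodes. One can always take $b=\sum_r\operatorname{nnz}W_r$.

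**Example.** On the path $1$–$2$–$3$, let agent 1 use two-step walks and the others use one-step walks. Then $P^*_{13}=1/2$ and $P^*_{31}=0$, so no positive diagonal scaling makes $P^*$ symmetric.

Since $\|(I-\Lambda)P^*\|_\infty\le1-\alpha$, the dynamics converge to a unique equilibrium $z^*\in[0,1]^n$. It is convenient to rescale. Define

$$
V_r=(1+\alpha)(I-\Lambda)W_r,\qquad Q=\sum_rV_rP^r,\qquad M_\sigma=(1+\sigma)I-Q.
$$

Then $\sum_rV_r\mathbf 1\le\mathbf 1$, and the Neumann series gives, for $\sigma>0$,

$$
M_\sigma^{-1}\ge\frac{I}{1+\sigma},\qquad\|M_\sigma^{-1}\|_\infty\le\frac1\sigma. \tag{5}
$$

The equilibrium solves $M_\alpha z^*=(1+\alpha)\Lambda s$.

## 4 Analysis of Long Random Walks

In this section, $\ell\ge\max\{1,\ln\kappa\}$ is an arbitrary integer. We first compare walks of nearly equal duration entry by entry, and then use the comparison to decompose $P^r$.

### 4.1 A Harnack Inequality in Time

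For $\tau\ge1$, let $R=R_\tau=(I+\tau(I-P^2))^{-1}$. Its eigenvalues lie in $(0,1]$, so $R^z$ is an entire function of $z$. By (3), $\|R^z\|_\infty\le\kappa\le e^\ell$ whenever $\operatorname{Re}z\ge0$. For real $t\ge0$ the matrix $R^t$ is stochastic, because

$$R^t=(1+\tau)^{-t}\sum_{k\ge0}\binom{t+k-1}{k}\Big(\frac{\tau}{1+\tau}\Big)^kP^{2k}.$$

First, recall a form of the classical two-constants theorem.

**Lemma 2.** *Let $f$ be entire, $t$ real, $a>0$ and $k\ge1$. Suppose that $|f|\le e^ka$ on the disc $|z-t|\le\varrho$ and $|f|\le a$ on its real diameter. Then $|f(z)|\le2a$ for $|z-t|\le\varrho/(2k)$.*

*Proof.* Take $t=0$ and $\varrho=1$, and consider the upper half-disc; the lower half is symmetric. The bounded harmonic function $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ equals 0 on the diameter and 1 on the arc. The maximum principle gives $\ln|f|\le\ln a+k\omega$. Since $\omega(z)\le\frac4\pi\arctan|z|$, we have $k\omega\le2/\pi<\ln2$ for $|z|\le1/(2k)$. ∎

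The next proof has three steps. The first is a quantitative form of the interpolation argument for symmetric semigroups (Stein 1970). The second takes the minimum of two commuting operators, a device from the zero-two law (Ornstein and Sucheston 1970; Foguel 1971).

**Lemma 3 (Harnack Inequality).** *For every $N>0$ and every complex $z$ with $|z-N|\le N/(128\ell^3)$,*

$$|R^z|\le2\big(\ell R^N+e^{-\ell}J\big).$$

*Proof.* Fix a node $i$, a real vector $y$ with $\|y\|_\infty\le1$, and $t>0$. Apply Lemma 2 to $f(z)=(R^zy)_i$ with $\varrho=t$, $a=1$ and $k=\ell$. Cauchy's estimate then gives $|f'(t)|\le4\ell/t$. Integrating,

$$\|R^u-R^{u'}\|_\infty\le4\ell\,|\ln(u'/u)|\qquad(u,u'>0). \tag{6}$$

Next, let $t$ be real with $|t-N|\le N/(32\ell^2)$. Put $u=t/\ell$ and $u'=u+N-t$. Then $|u'/u-1|\le1/(16\ell)$, so (6) gives $\|R^u-R^{u'}\|_\infty\le1/2$.

Let $X$ be the entrywise positive part of $R^u-R^{u'}$. Both powers are stochastic, so $\|X\|_\infty\le1/4$. Moreover, $0\le X\le R^u$ and $0\le R^u-X\le R^{u'}$. Telescoping yields

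$$
R^t=X^\ell+\sum_{j=0}^{\ell-1}X^j(R^u-X)R^{(\ell-1-j)u}\le X^\ell+\ell R^{(\ell-1)u+u'}\le e^{-\ell}J+\ell R^N.
$$

Finally, apply Lemma 2 to the entry $(R^z)_{iv}$ on the disc of radius $N/(32\ell^2)$ about $N$. Take $a=\ell(R^N)_{iv}+e^{-\ell}$ and $k=2\ell$. The hypothesis on the disc holds because $e^\ell\le e^{2\ell}a$. ∎

### 4.2 Decomposing a Long Walk

Set $h=2^{23}\ell^4$ and $\gamma=1/100$. For an integer $q\ge h^2$, let $\tau$ be the power of two for which $p=q/\tau$ lies in $[h^2,2h^2)$. Put $N=\lfloor p\rfloor-h/2$, so that $h^2/2\le N<2h^2$. Define

$$
\psi(w)=(1-w)^{-N}\Big(1-\frac{w}{\tau(1-w)}\Big)^q,\qquad
\phi(w)=\frac12+\frac{\psi(w)-1}{1-(1-w)^h}=\sum_{j\ge0}c_jw^j,
$$

and let $\phi_\ell(w)=\sum_{j=0}^\ell c_jw^j$.

For $x\in[0,1]$, substitute $1-w=1/(1+\tau(1-x))$. Then $w\in[0,1)$ and

$$
x^q=(1-w)^N\Big[\frac{1+(1-w)^h}{2}+\phi(w)\big(1-(1-w)^h\big)\Big]. \tag{7}
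$$

Let $f_q(x)$ be the right side of (7) with $\phi_\ell$ in place of $\phi$. Approximation by polynomials in a single resolvent follows Saff et al. (1975) and Orecchia et al. (2012). The particular form (7) is chosen for use with Lemma 3.

**Lemma 4.** *We have $|c_0|\le1/h$, $|c_j|\le6(4h)^j$ for all $j$, and $|x^q-f_q(x)|\le11e^{-\ell}$ on $[0,1]$.*

*Proof.* Let $w$ be complex with $|w|\le1/(4h)$. Using $|\ln(1-u)+u|\le|u|^2$ for $|u|\le1/2$,

$$
|\ln\psi(w)|\le|N-p||w|+\Big(N+\frac p{|1-w|}+\frac p{|1-w|^2}\Big)|w|^2\le h|w|+7h^2|w|^2\le\frac{11}{16}<\ln2.
$$

Thus $|\psi-1|\le1$. Also, $|1-(1-w)^h-hw|\le(h|w|)^2\le h|w|/4$. So the denominator of $\phi$ has only a simple zero at 0, and its modulus is at least $3/16$ on the boundary circle.

Since $\psi(0)=1$, the function $\phi$ is analytic on the closed disc and bounded there by 6. Cauchy's estimate gives the bound on $c_j$. From $\psi'(0)=N-p$ we get $c_0=(\lfloor p\rfloor-p)/h$.

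Now let $x\in[0,1]$ and $a=12hw$. If $a\le1$, the error is at most $6\sum_{j>\ell}3^{-j}\le3e^{-\ell}$.

If $a>1$, then $|\phi_\ell(w)|\le9a^\ell$. Both $(1-w)^N$ and $x^q$ are at most $e^{-Nw}$, the latter because $q(1-x)=pw/(1-w)\ge Nw$. As $Nw\ge ha/24\ge2\ell a$, the error is at most $(2+9a^\ell)e^{-2\ell a}\le11e^{-\ell}$. ∎

Call an order $r$ *long* if $r\ge2h^2$, and *short* otherwise. Write a long order as $r=2q+g$ with $g\in\{0,1\}$. Take $\tau$, $N$ and $\phi_\ell$ as above, and call $\tau$ the *scale* of $r$. Define

$$
F^{(r)}=P^gR_\tau^N,\qquad E^{(r)}=F^{(r)}\phi_\ell(I-R_\tau),\qquad B_\tau=R_\tau^h.
$$

The matrices $F^{(r)}$ and $B_\tau$ are stochastic.

**Lemma 5.** *For every long order $r$,*

$$
\Big\|P^r-F^{(r)}\frac{I+B_\tau}2-E^{(r)}(I-B_\tau)\Big\|_\infty\le11\kappa e^{-\ell},\qquad|E^{(r)}|\le\gamma F^{(r)}+e^{-\ell}J.
$$

*Proof.* The first bound is Lemma 4 applied to $P^2$, combined with (3).

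For the second, put $\varrho=N/(256\ell^3)\ge\ell$ and $Y=\ell R^N+e^{-\ell}J$. For $t\in[N,N+\ell]$, the disc of radius $\varrho$ about $t$ lies inside the disc of Lemma 3. Hence $|\partial_t^jR^t|\le2\,j!\,\varrho^{-j}Y$.

For $1\le j\le\ell$, the finite difference $R^N(R-I)^j$ is an average of $\partial_t^jR^t$ over $t\in[N,N+j]$, so it obeys the same bound. Since $u:=4h/\varrho\le2^{-12}/\ell$ and $j!\le\ell^{j-1}$,

$$
\Big|R^N\sum_{j=1}^\ell c_j(I-R)^j\Big|\le12\sum_{j=1}^\ell j!\,u^j\,Y\le24u\,Y\le0.006\,R^N+e^{-\ell}J.
$$

Add the term $c_0R^N$, multiply on the left by $P^g$, and use $P^gJ=J$. ∎

## 5 Fast Estimation of the Equilibrium Opinion Vector

We now build a sparse surrogate for $Q$ and use it as a preconditioner. Given a target accuracy $\delta\in(0,1/2)$, fix

$$\eta=\frac{\alpha^2}{10^4n^2T},\qquad\ell=\Big\lceil\ln\frac{11\kappa}{\eta\delta}\Big\rceil.$$

### 5.1 A Sparse Layered Model

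Let $Q_0=\sum_{r\text{ short}}V_rP^r$. For each of the at most $\log_2T$ scales, let $F_\tau=\sum_rV_rF^{(r)}$ and $E_\tau=\sum_rV_rE^{(r)}$, where the sums run over the long orders of scale $\tau$. Put

$$\hat Q=Q_0+\sum_\tau\Big[F_\tau\frac{I+B_\tau}2+E_\tau(I-B_\tau)\Big].$$

Because $V_r\ge0$ and $\sum_rV_r\mathbf 1\le\mathbf 1$, Lemma 5 gives

$$\|Q-\hat Q\|_\infty\le11\kappa e^{-\ell}\le\eta,\qquad|E_\tau|\le\gamma F_\tau+\eta J. \tag{8}$$

For diagonal matrices $\Theta_\tau$ with entries in $[-\gamma,\gamma]$, define

$$
Z_\tau=\big(\tfrac12I+\Theta_\tau\big)+\big(\tfrac12I-\Theta_\tau\big)B_\tau,\qquad
\tilde Q=Q_0+\sum_\tau F_\tau Z_\tau,\qquad\tilde M_\sigma=(1+\sigma)I-\tilde Q.
$$

The matrix $Z_\tau$ tosses a coin at the current node to decide whether the walk continues with $B_\tau$. It is stochastic, so $\tilde Q\mathbf 1\le\mathbf 1$. Furthermore,

$$
\tilde Q\ge\frac14\sum_\tau F_\tau(I+B_\tau),\qquad
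\hat Q-\tilde Q=\sum_\tau C_\tau(I-B_\tau),\quad\text{where }C_\tau=E_\tau-F_\tau\Theta_\tau. \tag{9}
$$

**Definition 2.** A matrix $X$ is *accessible* if $\|X\|_\infty\le\exp(\ell^{O(1)})$ and, for every $y$ and $\zeta\in(0,1/2)$, both $Xy$ and $X^\top y$ can be computed within $\zeta\|y\|_\infty$. The failure probability must be at most $\zeta$, and the time must be $(m+b)(\ell+\ln(1/\zeta))^{O(1)}$.

Sums and products of $\ell^{O(1)}$ accessible matrices are accessible. Indeed, each error is amplified by at most $\exp(\ell^{O(1)})$, and it suffices to reduce $\zeta$ by that factor. We nest this rule only a bounded number of times.

**Lemma 6.** *The matrices $F_\tau$, $E_\tau$, $Q$ and $\tilde M_\sigma^{-1}$, for $\sigma\in[\alpha,2n]$, are accessible.*

*Proof.* The relation $v=R_\tau u$ is equivalent to the two-layer system

$$v=\frac1{1+\tau}u+\frac\tau{1+\tau}Pv',\qquad v'=Pv. \tag{10}$$

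This system has $O(m)$ nonzeros, and its inverse has norm $O(\tau)$. By Lemma 1, $R_\tau$ is accessible.

For each order present, $c_0,\dots,c_\ell$ can be found in $\ell^{O(1)}$ operations by truncated power-series arithmetic and repeated squaring. Group the long orders by $(\tau,g,N)$. Then $F_\tau$ and $E_\tau$ are sums of $\ell^{O(1)}$ terms $VP^gR_\tau^N(I-R_\tau)^j$, where each $V$ is a linear combination of the $V_r$. Hence $F_\tau$, $E_\tau$ and $\hat Q$ are accessible.

To apply $Q$ with accuracy $\zeta$, use the matrix $\hat Q$ built with $\ell+\lceil\ln(2n/\zeta)\rceil$ in place of $\ell$, and invoke (8).

It remains to solve $\tilde M_\sigma x=y$. Introduce the following layers of $n$ unknowns each:

$$
\begin{aligned}
u_0&=x,&u_r&=Pu_{r-1}&&(1\le r<2h^2),\\
u_{\tau,0}&=x,&u_{\tau,j}&=R_\tau u_{\tau,j-1}&&(1\le j\le h),\\
v_{\tau,0}&=(\tfrac12I+\Theta_\tau)x+(\tfrac12I-\Theta_\tau)u_{\tau,h},\quad&v_{\tau,j}&=R_\tau v_{\tau,j-1}&&(1\le j<2h^2).
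\end{aligned}
$$

Express each relation involving $R_\tau$ through (10), which also supplies the layer $Pv_{\tau,j}$. The equation $\tilde M_\sigma x=y$ becomes

$$x=\frac1{1+\sigma}\Big(y+\sum_{r\text{ short}}V_ru_r+\sum_{r\text{ long}}V_rP^gv_{\tau,N}\Big),$$

where $g$, $\tau$ and $N$ are the parameters of $r$. Merge the terms that refer to the same layer. The whole system then has matrix $I-X$, where $X$ is nonnegative and substochastic with $(m+b)\ell^{O(1)}$ nonzeros.

Consider the killed Markov chain with transition matrix $X$. It crosses each copy of (10) in $O(\tau)$ expected steps. So from any state it reaches the layer $x$, or dies, within $O(h^2T)$ expected steps. On each visit to that layer it dies with probability at least $\sigma/(1+\sigma)\ge\alpha/2$.

Therefore $\|(I-X)^{-1}\|_\infty=O(h^2T/\alpha)$. As $\tilde M_\sigma^{-1}$ is a diagonal block of $(I-X)^{-1}/(1+\sigma)$, Lemma 1 completes the proof. ∎

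### 5.2 Fitting the Layered Model

Call $\mu$ a *scaling for* $\sigma\in[\alpha,2n]$ if $\frac12\mathbf 1\le M_\sigma^\top\mu\le\frac32\mathbf 1$. By (5) and $M_\sigma\mathbf 1\ge\sigma\mathbf 1$, a scaling satisfies

$$
\mu_{\min}\ge\frac1{2(1+\sigma)},\qquad\|\mu\|_1\le\frac{3n}{2\sigma},\qquad\frac{\|\mu\|_1}{\mu_{\min}}\le\frac{6n}\alpha. \tag{11}
$$

We choose the coin at each node by a $\mu$-weighted average, as in aggregation methods for Markov chains (Takahashi 1975).

**Procedure Fit$(\mu)$.** For each scale $\tau$, compute approximations $\hat f$ and $\hat e$ of $F_\tau^\top\mu$ and $E_\tau^\top\mu$, with entrywise error at most $\eta\|\mu\|_1$. Let $(\Theta_\tau)_{vv}$ minimize $|\hat e_v-\theta\hat f_v|$ over $\theta\in[-\gamma,\gamma]$.

By (8), some admissible $\theta$ makes the exact residual at most $\eta\|\mu\|_1$. For every admissible $\theta$, the exact and computed residuals differ by at most $2\eta\|\mu\|_1$. Consequently, the fitted matrices satisfy

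$$\|C_\tau^\top\mu\|_\infty\le5\eta\|\mu\|_1. \tag{12}$$

We measure contraction in the norm of the symmetrized preconditioner, following Cohen et al. (2017).

**Lemma 7.** *Let $\mu$ be a scaling for $\sigma\in[\alpha,2n]$, and suppose that (12) holds. For $\sigma'\in[7\sigma/8,\sigma]$, let $\Gamma=I-\tilde M_\sigma^{-1}M_{\sigma'}$. Then, for every $t\ge0$,*

$$\|\Gamma^t\|_\infty\le\frac{6\sqrt n}{\alpha}\,2^{-t}.$$

*Proof.* Write $\Pi=\operatorname{diag}(\mu)$. By (8), (9), (11) and (12),

$$\|(Q-\tilde Q)^\top\mu\|_1\le11nT\eta\|\mu\|_1<\tfrac12.$$

Thus $\tilde M_\sigma^\top\mu\ge0$. We also have $\tilde M_\sigma\mathbf 1\ge\sigma\mathbf 1$. Expanding the square verifies the identity

$$
\|x\|_U^2:=x^\top\Pi\tilde M_\sigma x=\frac12\sum_{i,j}\mu_i\tilde Q_{ij}(x_i-x_j)^2+\frac12\sum_i\big[\mu_i(\tilde M_\sigma\mathbf 1)_i+(\tilde M_\sigma^\top\mu)_i\big]x_i^2.
$$

In particular, $\|\cdot\|_U$ is a norm. Define $\mathcal E_\tau(x)=\sum_{i,j}\mu_i\big(F_\tau(I+B_\tau)\big)_{ij}(x_i-x_j)^2$. The identity, together with (9) and (11), gives

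$$
\sum_\tau\mathcal E_\tau(x)\le8\|x\|_U^2,\qquad\sum_i\mu_ix_i^2\le\frac2\sigma\|x\|_U^2,\qquad\|\mu\|_1\|x\|_\infty^2\le\frac{12n}{\alpha^2}\|x\|_U^2. \tag{13}
$$

Next, fix vectors $x,y$ and a scale $\tau$, and drop the subscript $\tau$. By (8), we can write $C=C'+C''$ with $|C'|\le2\gamma F$ and $|C''|\le\eta J$. Then $\|C'^\top\mu\|_\infty\le6\eta\|\mu\|_1$ by (12). With $\xi=(I-B)x$,

$$
y^\top\Pi C\xi=\sum_{i,v}\mu_iC'_{iv}(y_i-y_v)\xi_v+\sum_v(C'^\top\mu)_vy_v\xi_v+y^\top\Pi C''\xi. \tag{14}
$$

Since $\|\xi\|_\infty\le2\|x\|_\infty$, the last two terms total at most $14n\eta\|\mu\|_1\|x\|_\infty\|y\|_\infty$ in absolute value.

For the first term, note that $\xi_v=(x_v-x_i)+\sum_jB_{vj}(x_i-x_j)$ for every $i$. By convexity,

$$\xi_v^2\le2(x_i-x_v)^2+2\sum_jB_{vj}(x_i-x_j)^2.$$

Hence $\sum_{i,v}\mu_iF_{iv}\xi_v^2\le2\mathcal E(x)$. By the Cauchy–Schwarz inequality, the first term of (14) is at most $2\sqrt2\,\gamma\sqrt{\mathcal E(x)\mathcal E(y)}$ in absolute value.

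Sum over the scales, add the contribution of $Q-\hat Q$, and use (13). This gives

$$
|y^\top\Pi(Q-\tilde Q)x|\le\Big(16\sqrt2\,\gamma+15nT\eta\cdot\frac{12n}{\alpha^2}\Big)\|x\|_U\|y\|_U\le\frac14\|x\|_U\|y\|_U.
$$

By (13), we also have $(\sigma-\sigma')|y^\top\Pi x|\le\frac14\|x\|_U\|y\|_U$.

Now take $y=\Gamma x$, so that $\tilde M_\sigma y=\big((\sigma-\sigma')I+Q-\tilde Q\big)x$. The last two bounds yield

$$\|y\|_U^2=y^\top\Pi\tilde M_\sigma y\le\tfrac12\|x\|_U\|y\|_U.$$

Thus $\|\Gamma^tx\|_U\le2^{-t}\|x\|_U$. Finally,

$$\frac\sigma2\mu_{\min}\|x\|_\infty^2\le\|x\|_U^2\le(2+\sigma)\|\mu\|_1\|x\|_\infty^2.$$

By (11), the ratio of the two constants is at most $36n/\alpha^2$, which proves the lemma. ∎

### 5.3 Approximating the Equilibrium by Iteration

A scaling for $\alpha$ is not known in advance. We obtain one by decreasing the shift gradually, as Cohen et al. (2016) and Ahmadinejad et al. (2019) do for sparse matrices. The layered model is refitted at each shift.

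**Algorithm 1.**

*Input:* $\mathcal G$, the coefficients $W_r$, $\Lambda$, $s$ and $\delta$. *Output:* an approximation of $z^*$.

1. Set $\sigma=2n$ and $\mu=\mathbf 1/(1+2n)$. Run Fit$(\mu)$.
2. While $\sigma>\alpha$:
   - Set $\sigma'=\max\{7\sigma/8,\alpha\}$ and $\Gamma=I-\tilde M_\sigma^{-1}M_{\sigma'}$. Let $Y$ denote $\sum_{j<3\ell}\Gamma^j\tilde M_\sigma^{-1}$.
   - Compute $Y^\top\mathbf 1$ with entrywise error at most $\eta$, and call the result $\mu$.
   - Set $\sigma=\sigma'$ and run Fit$(\mu)$.
3. Define $\tilde x^{(0)}=s$ and
$$\tilde x^{(t+1)}=\tilde x^{(t)}+\tilde M_\alpha^{-1}\big((1+\alpha)\Lambda s-M_\alpha\tilde x^{(t)}\big). \tag{15}$$
4. For $t=\lceil\log_2(12\sqrt n/(\alpha\delta))\rceil$, compute $\tilde x^{(t)}$ within $\delta/2$ and return it.

**Lemma 8.** *If all the approximate products meet their error bounds, then $\mu$ is a scaling for the current $\sigma$ at every call of Fit.*

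*Proof.* The column sums of $Q$ lie in $[0,n]$. So initially $M_{2n}^\top\mu=\mathbf 1-Q^\top\mathbf 1/(1+2n)$ has entries in $[1/2,1]$.

Suppose that the claim holds before a round. Since $\tilde M_\sigma^{-1}=(I-\Gamma)M_{\sigma'}^{-1}$, we have $Y=(I-\Gamma^{3\ell})M_{\sigma'}^{-1}$. Lemma 7, the bound (5) and $8^{-\ell}\le\eta^2$ give

$$\|Y-M_{\sigma'}^{-1}\|_\infty\le\frac{6\sqrt n\,\eta^2}{\alpha^2}\le\eta.$$

The new $\mu$ is therefore within $2n\eta$ of $M_{\sigma'}^{-\top}\mathbf 1$. As $\|M_{\sigma'}^\top\|_\infty\le4n$, it follows that $\|M_{\sigma'}^\top\mu-\mathbf 1\|_\infty\le8n^2\eta<1/2$. ∎

Lemmas 6–8 now give the main result.

**Theorem 1 (Approximation Error and Running Time).** *Consider the model (4) with description size $b$ on an undirected graph with $m$ edges and no isolated node. Let $\alpha_i\in(0,1]$, $s\in[0,1]^n$ and $\delta\in(0,1/2)$. Algorithm 1 uses*

$$(m+b)\log^{O(1)}\Big(\frac{nT\kappa}{\alpha_{\min}\delta}\Big)$$

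*arithmetic operations. With probability at least $1-\delta$, the exact iterates of (15) satisfy*

$$\|\tilde x^{(t)}-z^*\|_\infty\le\frac{6\sqrt n}{\alpha_{\min}}\,2^{-t}\qquad\text{for every }t\ge0,$$

*and the returned vector $\tilde z$ satisfies $\|\tilde z-z^*\|_\infty\le\delta$.*

*Proof.* The loop has $O(\log(2n/\alpha))=O(\ell)$ rounds. In each round, $Y$ is accessible by Lemma 6, and Fit applies $O(\ell)$ accessible matrices. Only the explicit vector $\mu$ and the diagonal matrices $\Theta_\tau$ pass between rounds, so the subroutines do not become more deeply nested.

In Step 4 we have $t=O(\ell)$. With $\Gamma=I-\tilde M_\alpha^{-1}M_\alpha$,

$$\tilde x^{(t)}=\Big[\Gamma^t+(1+\alpha)\sum_{j<t}\Gamma^j\tilde M_\alpha^{-1}\Lambda\Big]s,$$

and the matrix in brackets is accessible. Altogether the algorithm applies $O(\ell^2)$ accessible matrices. Give each application an equal share of the failure probability $\delta$. The total time is then $(m+b)\ell^{O(1)}$.

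Suppose that no application fails. By Lemma 8, Lemma 7 applies after the loop with $\sigma=\sigma'=\alpha$. Since $\tilde x^{(t)}-z^*=\Gamma^t(s-z^*)$ and $\|s-z^*\|_\infty\le1$, the bound on the iterates follows. For the value of $t$ in Step 4 this bound is at most $\delta/2$, and the evaluation adds at most $\delta/2$. ∎

Zhang et al. also compare their iterates with the true opinions $x^{(t)}$ at finite times. In their model, these opinions can be computed to high precision directly.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $W_r=\beta_rI$ for all $r$. For any given $t\ge1$, the vector $x^{(t)}$ of (4) can be computed within $\delta$ in the $\infty$-norm, with probability at least $1-\delta$, in $(m+b)\log^{O(1)}(ntT\kappa/(\alpha_{\min}\delta))$ operations.*

*Proof.* Let $H=(I-\Lambda)P^*=Q/(1+\alpha)$, so that $x^{(t)}=z^*+H^t(s-z^*)$. By Theorem 1, it suffices to apply $H^t$ to a vector. Increase $\ell$ so that $\ell\ge\ln t$.

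If $t\le2h^2$, then $H^t$ is accessible. Otherwise, write $t-1=2q+g$ with $g\in\{0,1\}$ and $q\ge h^2$. With $S=(I-\Lambda)^{1/2}$, we have $H^{k+1}=S(SP^*S)^kSP^*$ for all $k\ge0$.

The matrix $SP^*S$ is a self-adjoint contraction for the degree-weighted inner product. The only possible pole of $f_q$ is $1+1/\tau$, so its power series converges on a disc of radius greater than 1. Hence (3) and Lemma 4 give

$$\|H^t-H^{1+g}f_q(H^2)\|_\infty\le11\kappa e^{-\ell}\le\delta/4.$$

The matrix $f_q(H^2)$ is a polynomial in $(I-c^2H^2)^{-1}$, where $c=\sqrt{\tau/(1+\tau)}$. Its degree is $\ell^{O(1)}$ and its coefficients are at most $\exp(\ell^{O(1)})$.

Applying this inverse to $y$ amounts to solving $x=y+cHx'$ and $x'=cHx$. Split $y$ into its positive and negative parts and rescale. Each part gives an instance of (4) on two disjoint copies of $\mathcal G$, with coefficients $\beta_r\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and resistances $1-c(1-\alpha_i)\ge1/(2+2\tau)$. Solving these instances by Theorem 1 to accuracy $\exp(-\ell^{O(1)})$ completes the proof. ∎

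## 6 Conclusion

In this paper, we showed that the equilibrium of the higher-order FJ model on an undirected graph with positive resistances can be computed to high precision in time nearly linear in the input size. The walk length, the smallest resistance, the degree ratio and the accuracy enter the overhead only through logarithms. The result also covers agent-specific and matrix-valued coefficients, for which symmetric preconditioners do not apply.

The result is asymptotic. We have not optimized the constants or the logarithmic exponents, and we report no experiments. With our value of $h$, every order of practical size is short and is simply unrolled, so a useful implementation would need much smaller parameters. The underlying graph must be undirected because Lemmas 3 and 5 rely on (3). We also leave open whether Corollary 1 extends to agent-specific coefficients.
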